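# Near-Minimax Shallow ReLU Networks in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow ReLU networks trained with weight decay estimate functions of second-order Radon-domain bounded variation at the minimax rate $N^{-\frac{d+3}{2d+3}}$, up to logarithmic factors. This guarantee requires a global minimizer, and the known ways of finding one take time $N^{\Omega(d)}$. We show that this cost disappears when the sampling locations can be chosen. In every fixed dimension $d\ge2$, we give a nonadaptive random design of at most $N$ points and an algorithm that attains the minimax rate, up to logarithmic factors, in $O(N)$ operations. Its output is a shallow ReLU network with $O(N^{\frac{d}{2d+3}})$ neurons, whose weight decay penalty is at most four times the radius of the model class. The exponents of the risk, the running time, and the width are all optimal. In contrast, with i.i.d. design points, statistical query algorithms need $N^{\Omega(d)}$ queries to attain this rate.

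## I. Introduction

A shallow ReLU network is a sum of ridge functions
$$
x\mapsto\sum_{k=1}^K v_k\,\rho(w_k^\top x-b_k),\qquad \rho(t)=\max\{0,t\}. \tag{1}
$$
We use such networks to estimate an unknown function $f$ on the unit ball $\mathbb B\subset\mathbb R^d$ from observations
$$
y_n=f(x_n)+\varepsilon_n,\qquad n=1,\dots,N, \tag{2}
$$
where the $\varepsilon_n$ are i.i.d. $\mathcal N(0,\sigma^2)$.

Parhi and Nowak [1] studied this problem for $f\in\mathscr R\mathrm{BV}^2(\mathbb B)$, the space of functions of second-order bounded variation in the Radon domain. They showed that training (1) with weight decay gives mean-squared error $N^{-\frac{d+3}{2d+3}}$ up to logarithmic factors, and that this rate is minimax. They also showed that no linear method improves on $N^{-\frac3{d+3}}$. In this sense neural networks break the curse of dimensionality and linear methods do not.

Their estimator, however, is the global minimizer of a nonconvex objective. The known methods for computing it search through $N^{\Omega(d)}$ candidate neurons, so the dimension returns in the exponent of the running time. The gap between statistical and computational guarantees for neural networks goes back to Barron [2].

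The upper bound in [1] is formulated for a fixed design. We ask whether a suitable design makes the rate computationally attainable, and find that it can be attained at the cost of reading the data. Our contributions are as follows.

1. We construct a tree-structured dictionary whose convex hull is comparable to the unit ball of $\mathscr R\mathrm{BV}^2(\mathbb B)$. The dictionary has $N^{\Theta(d)}$ elements. Even so, their correlations with a function can all be estimated, in compressed form, from noisy samples along a few random arithmetic progressions.

2. We give an estimator that uses $O(N)$ operations and has risk $N^{-\frac{d+3}{2d+3}}$ up to logarithmic factors (Theorem 9). The design is drawn before any observation is made and lies inside $\mathbb B$. The estimator is a network (1) with $O(N^{\frac d{2d+3}})$ neurons and bounded weight decay penalty. It satisfies an oracle inequality for every bounded $f$.

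3. We show that with i.i.d. design points, an algorithm making $Q$ statistical queries has risk at least of order $(QN)^{-\frac4{d+4}}$ (Theorem 12). It therefore needs about $N^{\frac{d(d-1)}{8d+12}}$ queries or more to reach the minimax rate.

As in [1], the dimension is fixed. Constants and powers of $\log N$ depend on $d$.

### A. Related Work

The approximation and estimation theory of this space is developed in [1], [3], [4], [5]. Those results do not come with fast algorithms. The conditional gradient method of [3] must find the best neuron at each step, and the convex reformulation of [6] enumerates activation patterns. On worst-case data, fitting shallow ReLU networks is W[1]-hard with respect to $d$ [7]. Ridgelet shrinkage [8] avoids optimization, but it uses about $2^{jd}$ coefficients at scale $2^{-j}$.

Several works study learning from chosen inputs. Chen, Klivans, and Meka [9] learn finite ReLU networks from noiseless queries. Liu [10] learns finite sums of ridge functions with separated directions from approximate queries. His method searches in Fourier space and is the closest to ours in spirit. Diakonikolas et al. [11] give agnostic query algorithms whose cost is exponential in the inverse accuracy. For i.i.d. Gaussian inputs, polynomial-time algorithms were recently obtained for networks with positive output weights [12], [13].

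These works obtain polynomial dependence on $d$, which we do not. They do not give minimax rates over the infinite-width class. To our knowledge, no earlier estimator attains the minimax rate over $\mathscr R\mathrm{BV}^2(\mathbb B)$ even in time $N^{o(d)}$.

We use several existing ideas. Locating large Fourier coefficients from pairwise independent samples comes from [14], [15]. Our iteration is a version of the accelerated method of Auslender and Teboulle [16], with inexact gradients as in [17] and sampled iterates as in [18]. Samples are allocated across scales as in multilevel Monte Carlo [19]. The final reduction of the width is the argument of Siegel and Xu [4].

### B. Roadmap

Section II fixes notation. Section III constructs the dictionary, and Section IV shows how to compute correlations with it. Section V presents the estimator and the main theorem. Section VI treats i.i.d. designs. The longer proofs are in the appendices.

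## II. Preliminaries & Notation

Let $d\ge2$ and let $\mathbb P_X$ be the uniform probability measure on $\mathbb B$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb B;\mathbb P_X)$, and $|\cdot|$ for the Euclidean norm. For $\xi\in\mathbb Z^d$, put $e_\xi(x)=e^{\mathrm i\xi^\top x}$ and $\hat h(\xi)=\int h\,e_{-\xi}\,d\mathbb P_X$. With $\gamma=(2\pi)^d/\operatorname{vol}(\mathbb B)$, Parseval's identity on the torus $[-\pi,\pi)^d$ gives
$$
\sum_\xi|\hat h(\xi)|^2=\gamma\|h\|^2. \tag{3}
$$

For a profile $\psi:\mathbb R\to\mathbb R$ and $z=(w,b)$, write $\psi[z](x)=\psi(w^\top x-b)$. Let $\mathcal Z=\mathbb S^{d-1}\times[-2,2]$. Our model class is
$$
\mathscr G_C=\Big\{\int_{\mathcal Z}\rho[z]\,d\mu(z):\ \|\mu\|_{\mathcal M(\mathcal Z)}\le C\Big\},
$$
where $\|\cdot\|_{\mathcal M}$ is the total variation norm. This is the ball of radius $C$ for an equivalent norm on $\mathscr R\mathrm{BV}^2(\mathbb B)$ [1, Sec. V]. It is convex and compact in the uniform norm, and its elements are bounded by $3C$. By rescaling neurons, the weight decay penalty $\frac12\sum_k(v_k^2+|w_k|^2)$ of (1) can be made equal to the path norm $\sum_k|v_k||w_k|$.

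The symbols $\lesssim$ and $O(\cdot)$ hide constants depending on $d$, $C$, $\sigma$, and a known bound $M$ on $|f|$. The symbol $\tilde O(\cdot)$ also hides a power of $\log N$ depending on $d$. We assume that $N$ is large and put
$$
T=N^{\frac1{2d+3}},\qquad \delta=T^{-\frac{d+3}2},\qquad H=T^{3/2},\qquad R=\delta^{-2/3}.
$$
Then $\delta^2$ is the minimax rate, $T<H<R$, and
$$
\frac{T^d}N=\frac{T^{-3/2}}{\sqrt N}=\frac1{H\sqrt N}=\delta^2,\qquad H^{d+1}\le N. \tag{4}
$$
We will also use
$$
\delta^{-2}\le\delta N\quad(d\ge3),\qquad\qquad R^2\le\delta^{-3/2}\le\delta N\quad(d=2). \tag{5}
$$

We count real arithmetic, comparisons, rounding, elementary functions, memory accesses, and uniform random draws as single operations. We use the nonuniform fast Fourier transform in the following form.

**Proposition 1** (Dutt and Rokhlin [20]). *Let $\theta_1,\dots,\theta_r\in\mathbb R$ and $0<\epsilon<1/2$. The matrix $(e^{\mathrm in\theta_l})_{1\le l\le r,\,0\le n<P}$, or its transpose, can be applied to a vector in $(P+r)\operatorname{polylog}(P/\epsilon)$ operations, with entrywise error at most $\epsilon$ times the $\ell^1$-norm of the vector.*

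We always take $\epsilon=N^{-20}$. We call errors of size $O(N^{-10})$ *negligible*. They are absorbed by terms of size at least $1/N$ in the bounds below and are not displayed.

## III. A Multiscale Dictionary for $\mathscr R\mathrm{BV}^2(\mathbb B)$

We split each neuron into frequency bands and round its parameters, in each band, to the resolution of that band. The correlation of a function with the resulting atom is a sum along a path in a tree.

### A. Splitting a Neuron Into Scales

Let $\rho^\circ$ be the continuous $2\pi$-periodic function that equals $\rho$ on $[-3,3]$ and is affine on $[3,2\pi-3]$. Its $t$th Fourier coefficient is $O((1+t^2)^{-1})$. Let $F_n$ be the Fejér kernel, with Fourier multiplier $(1-|t|/n)_+$, and let $V_n=2F_{2n}-F_n$. With $J=\lceil\log_2R\rceil$, define
$$
\psi_0=V_1*\rho^\circ,\qquad \psi_j=(V_{2^j}-V_{2^{j-1}})*\rho^\circ\quad(1\le j\le J),\qquad \psi_\infty=\rho^\circ-V_{2^J}*\rho^\circ .
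$$
For $z\in\mathcal Z$ we have $\rho[z]=\sum_{j=0}^J\psi_j[z]+\psi_\infty[z]$ on $\mathbb B$.

The profile $\psi_j(r)=\sum_t\alpha_{j,t}e^{\mathrm itr}$ is a trigonometric polynomial. Its frequencies satisfy $|t|<2^{j+1}$, and also $|t|>2^{j-1}$ when $j\ge1$. Since $w^\top x$ has a bounded density under $\mathbb P_X$, the decay of the coefficients and Parseval's identity give
$$
\sum_t|\alpha_{j,t}|\lesssim2^{-j},\qquad\|\psi_j[z]\|\lesssim2^{-3j/2},\qquad\|\psi_\infty[z]\|\lesssim\delta. \tag{6}
$$

We say that a function $h$ on $\mathbb B$ *has mass $A$* if $h=A\,\mathbb E\big[s\,\rho[z]\big]$ for a random pair $(s,z)\in[-1,1]\times\mathcal Z$ that can be drawn in $\tilde O(1)$ operations. Such a function lies in $\mathscr G_A$. Masses add under sums of $\tilde O(1)$ terms.

**Lemma 2.** *Let $0\le j\le J$ and $z,z'\in\mathcal Z$. Then $\psi_j[z]$ has mass $O(1)$, and $\psi_j[z']-\psi_j[z]$ has mass $O(2^j|z'-z|)$.*

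The proof is in Appendix A.

### B. A Tree of Atoms

Projecting the faces of $[-1,1]^d$ radially onto the sphere, we cover $\mathcal Z$ by $2d$ bi-Lipschitz images of the $d$-dimensional unit cube. For $0\le j\le J$, the *cells of level $j$* are the dyadic subcubes of side $2^{-j-q}$ of these $2d$ cubes. Here $q$ is the least integer with $2^q\ge c_0(J+1)$, for a sufficiently large constant $c_0$.

There are $\tilde O(2^{jd})$ cells of level $j$. Cells of level $J$ are called *leaves*, and every other cell has $2^d$ children. For a cell $I$ of level $j$, let $z_I\in\mathcal Z$ be the image of its center and put $\psi_I=\psi_j[z_I]$. For a sign $s=\pm1$ and a leaf $L$, define the *atom*
$$
a_{s,L}=\tfrac{10}9\,s\sum_{I\supseteq L}\psi_I .
$$
For a probability vector $p$ on signed leaves, write $a(p)=\sum_{s,L}p(s,L)\,a_{s,L}$. By (6), we can fix a constant $\beta\ge\frac{10}9\sum_{j=0}^J\sup|\psi_j|$. It bounds every atom uniformly.

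**Lemma 3.**

1. *For each $g\in\mathscr G_1$ there is a probability vector $p$ with $\|g-a(p)\|\lesssim\delta$.*
2. *The function $a_{s,L}+\frac{10}9s\,\psi_\infty[z_L]$ has mass $11/9$.*

*Proof.* If $z$ lies in the image of the leaf $L$, then $|z-z_I|\lesssim2^{-j-q}$ for the level-$j$ cell $I\supseteq L$. By Lemma 2 and the choice of $q$, the function
$$
\rho[z]-\sum_{I\supseteq L}\psi_I-\psi_\infty[z]
$$
has mass $1/10$. Taking $z=z_L$ proves the second claim.

For the first claim, assign to each $z$ a leaf $L(z)$ whose image contains it, in a measurable way. If $g=\int\rho[z]\,d\mu$ with $\|\mu\|_{\mathcal M}\le1$, then
$$
g=\int\Big(\sum_{I\supseteq L(z)}\psi_I+\psi_\infty[z]\Big)d\mu(z)+g_1,\qquad g_1\in\mathscr G_{1/10}.
$$
Apply the same decomposition to $g_1$, and continue. This expresses $g$ as the displayed integral against a measure of total variation at most $10/9$. By (6), dropping $\psi_\infty$ changes the integral by $O(\delta)$ in norm. What remains lies in the convex hull of the atoms, since that hull is symmetric. ∎

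### C. Fourier Expansions

Put $m=\lceil20\log_2N\rceil$. For an integer $n\geq 1$, define
$$
\kappa_n(u)=\frac{\sin2u}{\pi u}\Big(\frac{\sin(u/n)}{u/n}\Big)^n .
$$
Its Fourier transform $\chi_n(r)=\int\kappa_n(u)e^{-\mathrm iur}du$ is the convolution of $\mathbf 1_{[-2,2]}$ with $n$ uniform densities on $[-1/n,1/n]$. Hence $\chi_n=1$ on $[-1,1]$ and $\chi_n=0$ outside $[-3,3]$.

**Lemma 4.** *For each cell $I$ of level $j$, there is a real trigonometric polynomial $\sum_\xi c_\xi(I)e_\xi$ that equals $\psi_I$ on $\mathbb B$ up to a negligible uniform error, with the following properties.*

1. *It has $\tilde O(2^j)$ terms, all with $\|\xi\|_\infty\le2^{j+1}+2m$, and $\sum_\xi|c_\xi(I)|=\tilde O(2^{-j})$.*
2. *For each $\xi$, only $\tilde O(2^j)$ cells of level $j$ have $c_\xi(I)\ne0$.*

*Given $I$, or given $j$ and $\xi$, the nonzero coefficients can be listed in $\tilde O(2^j)$ operations.*

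*Proof.* Expanding $\chi_m(r)e^{\mathrm iur}$ in a Fourier series on $[-\pi,\pi]$ gives
$$
e^{\mathrm iur}=\sum_{l\in\mathbb Z}\kappa_m(u-l)e^{\mathrm ilr},\qquad|r|\le1 .
$$
The coefficients have $\ell^1$-norm $\tilde O(1)$, and those with $|u-l|>2m$ have $\ell^1$-norm $O(2^{-m})$. Apply this expansion in each coordinate. For $z_I=(w,b)$ we may therefore take
$$
c_\xi(I)=\sum_{t:\ \|tw-\xi\|_\infty\le2m}\alpha_{j,t}\,e^{-\mathrm itb}\prod_{i=1}^d\kappa_m(tw_i-\xi_i).
$$
This sum has $\tilde O(1)$ terms, and the first property follows from (6).

If $c_\xi(I)\neq0$ with $j=0$ or $\xi=0$, then $2^j=\tilde O(1)$ and the level has only $\tilde O(1)$ cells. In all other cases, $c_\xi(I)\ne0$ forces $w$ to lie within $\tilde O(2^{-j})$ of $\pm\xi/|\xi|$. This leaves $\tilde O(1)$ directions and $\tilde O(2^j)$ biases, which can be enumerated directly. ∎

## IV. Fast Computation of Correlations

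A *table* is a real function $G$ on the cells, stored as a list of its nonzero entries. Its error for a function $h$ is
$$
\operatorname{err}(G,h)=\max_I|G(I)-\langle h,\psi_I\rangle|.
$$
In this section we compute sparse tables with small error.

### A. Random Progressions

A *progression* of length $P$ is a sequence $x_n=x+nv$, $0\le n<P$, on the torus $[-\pi,\pi)^d$, where $x$ and $v$ are independent and uniform. Its points are uniform and pairwise independent.

To observe $h$ on a progression, we record $Y_n=\gamma(h(x_n)+\varepsilon_n)$ when $x_n\in\mathbb B$. Otherwise we take no measurement and set $Y_n=0$. By pairwise independence, the functional $\ell(u)=\frac1P\sum_nY_nu(x_n)$ satisfies
$$
\mathbb E\,\ell(u)=\int hu\,d\mathbb P_X,\qquad\operatorname{Var}\ell(u)\le\frac\gamma P\int(h^2+\sigma^2)|u|^2\,d\mathbb P_X. \tag{7}
$$

The next lemma is a sparse Fourier transform of the type developed in [14], [15]. We prove the version we need in Appendix B.

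**Lemma 5.** *Let $|h|\lesssim1$, $\sigma\ge0$, and $P\le N$. There is a random design of $\tilde O(1)$ progressions of length $P$, not depending on $h$, with the following property. From observations of $h$ on it, one can compute in $\tilde O(P)$ operations a vector $(u_\xi)$ with $\tilde O(P)$ nonzero entries such that, with probability $1-O(N^{-2})$,*
$$
\max_{\|\xi\|_\infty\le N}|u_\xi-\hat h(\xi)|=\tilde O\Big(\frac{\|h\|+\sigma}{\sqrt P}+\frac1N\Big).
$$

### B. From Fourier Coefficients to Tables

We use the following fact twice. Suppose that all but $n$ of some numbers have modulus at most $A$, and that each is estimated within $\tau$. Keep the $n$ largest estimates and set the others to zero. Then
$$
\text{every error is at most }A+2\tau. \tag{8}
$$
To see this, consider a discarded index together with the $n$ retained ones. One of these has true modulus at most $A$, so the discarded estimate has modulus at most $A+\tau$.

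**Lemma 6.** *Fix a level $j$, and suppose that $|u_\xi-\hat h(\xi)|\le\tau$ whenever $\|\xi\|_\infty\le2^{j+1}+2m$. From $u$ one can compute a table on level $j$ with error $\tilde O(2^{-j}\tau+\delta\|h\|)$. After sorting $u$, the number of operations and the size of the table are $\tilde O(\delta^{-2})$. When $d=2$, they are $\tilde O(\delta^{-3/2})$.*

*Proof.* Keep the $n_j=\lceil\delta^{-2}4^{-j}\rceil$ largest entries of $u$ in the stated range. By (3) and (8), the resulting vector $u'$ is within $2\tau+\sqrt\gamma\,2^j\delta\|h\|$ of $\hat h$ throughout that range. Set $G(I)=\operatorname{Re}\sum_\xi c_\xi(I)\overline{u'_\xi}$. Lemma 4 gives the error bound and a cost of $\tilde O(2^j)$ for each retained entry.

The total cost is thus $\tilde O(2^jn_j)=\tilde O(\delta^{-2}2^{-j})$. When $d=2$, the range contains only $\tilde O(4^j)$ frequencies, and $\min\{\delta^{-2}2^{-j},8^j\}\le\delta^{-3/2}$. ∎

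Call a function *explicit* if it is bounded by $2\beta$ on $\mathbb B$ and is given there, up to negligible error, by a trigonometric polynomial with $\tilde O(\delta^{-2})$ terms and frequencies of size $O(R)$. By (5), such a polynomial has $\tilde O(\delta N)$ terms.

**Lemma 7.** *If $h$ is explicit, then a table with $\mathbb E\operatorname{err}(G,h)=\tilde O(\delta\|h\|+\delta^2)$ can be computed in $\tilde O(\delta N)$ operations, without any observations of $f$.*

*Proof.* Let $d\ge3$. Proposition 1 evaluates $h$ on a progression of length $P=\lceil\delta^{-2}\rceil$ in $\tilde O(\delta^{-2})$ operations. Apply Lemma 5 with $\sigma=0$, and then Lemma 6 on every level. Clip the entries to a fixed interval containing all possible true values. The failure event then contributes $O(N^{-2})$ to the expected error.

When $d=2$, we instead compute all the required $\hat h(\xi)$ by fast convolution with the Fourier coefficients $2J_1(|\xi|)/|\xi|$ of $\mathbb P_X$. This takes $\tilde O(R^2)$ operations, and we then apply Lemma 6. The values of the Bessel function $J_1$ are tabulated once, in $\tilde O(R^3)=\tilde O(N)$ operations, by the trapezoidal rule for Bessel's integral.

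In both cases (5) gives the stated cost. ∎

### C. Tables From Noisy Data

At coarse levels, noise prevents us from estimating the correlations to accuracy $\delta^2$. The next lemma shows that the excess error can be attributed to a small perturbation of the target.

**Lemma 8.** *Let $|f|\le M$ and let $g$ be explicit. From $\tilde O(N)$ observations of $f$, on a random design depending on neither $f$ nor $g$, one can compute in $\tilde O(N)$ operations a table $G$ with $\tilde O(\delta N)$ entries. There is a random function $\zeta$ such that*
$$
\mathbb E\|\zeta\|^2\lesssim\delta^2,\qquad\mathbb E\operatorname{err}(G,f+\zeta-g)=\tilde O\big(\delta\|f-g\|+\delta^2\big).
$$

The proof is in Appendix C. The function $\zeta$ appears only in the analysis.

## V. Function Estimation in Linear Time

We can now state the main result.

**Theorem 9.** *Fix $d\ge2$ and $C,M,\sigma>0$. For every $N$ there is a random design of at most $N$ points in $\mathbb B$, drawn independently of $f$ and of the noise, and a randomized algorithm with the following properties. Given the observations (2), it performs $O(N)$ operations and returns a network $\hat f$ of the form (1) with*
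$$
K\lesssim N^{\frac d{2d+3}},\qquad\frac12\sum_{k=1}^K\big(v_k^2+|w_k|^2\big)\le4C .
$$
*For every measurable $f$ with $|f|\le M$,*
$$
\mathbb E\|f-\hat f\|^2\le20\inf_{g\in\mathscr G_C}\|f-g\|^2+\tilde O\Big(N^{-\frac{d+3}{2d+3}}\Big).
$$
*In particular, taking $M=3C$, the risk is $\tilde O(N^{-\frac{d+3}{2d+3}})$ uniformly over $\mathscr G_C$.*

The proof is in Appendix D. We describe the estimator here, after rescaling so that $C=1$.

### A. The Estimator

For a probability vector $p$, define a random sparse approximation $\hat a(p)$ of $a(p)$ as follows. For each level $j$, draw $r_j=\lceil\delta^{-1}4^{-j}\rceil$ independent signed leaves $(s,L)$ from $p$. Average the functions $\frac{10}9s\psi_I$, where $I$ is the level-$j$ cell containing $L$. Then add these averages over $j$. The result is bounded by $\beta$, and (6) gives
$$
\mathbb E\,\hat a(p)=a(p),\qquad\mathbb E\|\hat a(p)-a(p)\|^2\lesssim\sum_j8^{-j}/r_j\lesssim\delta. \tag{9}
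$$
Every occurrence of $\hat a(\cdot)$ below uses new draws.

The estimator starts from the zero function and runs $\lceil\log_2N\rceil$ stages. The stage lengths are drawn in advance, independently and uniformly from $\{1,\dots,\lceil16/\delta\rceil\}$.

A stage starts from the current function $g_0$ and the uniform vector $p_0$. It applies Lemma 8, with $g=g_0$ and an unused batch of observations, to obtain a table $G^{\mathrm{obs}}$. Step $k=0,1,\dots$ of the stage is then
$$
\begin{aligned}
\tilde g_k&=(1-\delta)g_k+\delta\,\hat a(p_k),\\
G_k&=\text{the table of Lemma 7 for }\tilde g_k-g_0,\\
\Gamma_k(s,L)&=\tfrac{10}9s\sum_{I\supseteq L}\big(G_k(I)-G^{\mathrm{obs}}(I)\big),\\
p_{k+1}&\propto p_k\exp\big(-\Gamma_k/(2\beta^2\delta)\big),\\
g_{k+1}&=(1-\delta)g_k+\delta\,\hat a(p_{k+1}).
\end{aligned} \tag{10}
$$
The last iterate starts the next stage. The vectors $p_k$ and $\Gamma_k$ are stored implicitly through sparse tables. The final iterate is converted to a ReLU network by sampling from the representation in Lemma 3 and then reducing the width.

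Two features of (10) account for its speed. Acceleration reduces the number of steps from the $\delta^{-2}$ of the conditional gradient method to $\tilde O(\delta^{-1})$. Also, tables are computed only for differences of functions. Their errors therefore shrink with the residual, and $\tilde O(\delta^{-2})$ simulated samples per step suffice.

### B. Optimality

Choosing the design does not change the minimax rate. The following standard bound is proved in Appendix E.

**Proposition 10.** *Any estimator based on $N$ observations (2), even at adaptively chosen points, satisfies*
$$
\sup_{f\in\mathscr G_C}\mathbb E\|f-\hat f\|^2\gtrsim N^{-\frac{d+3}{2d+3}}.
$$

**Remark 11.** An algorithm performing $n$ operations reads $O(n)$ observations. By Proposition 10, the risk and the running time in Theorem 9 are therefore both optimal up to logarithmic factors. Networks with $K$ neurons and bounded norm cannot approximate $\mathscr G_C$ at a rate $K^{-r}$ with $r>\frac{d+3}{2d}$ [4]. Hence the exponent of the width is optimal as well.

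## VI. Designed Samples vs. I.I.D. Samples

Now let $X\sim\mathbb P_X$ and $Y=f(X)+\varepsilon$. A *statistical query algorithm* [21] adaptively submits functions $\phi:\mathbb B\times\mathbb R\to[-1,1]$. For each it receives an arbitrary number within $N^{-1/2}$ of $\mathbb E\,\phi(X,Y)$. This is the usual model for methods that access $N$ i.i.d. observations through approximate averages, such as averaged gradients.

**Theorem 12.** *For every randomized algorithm making $Q\ge1$ such queries, there are $f\in\mathscr G_C$ and a valid rule for answering the queries for which*
$$
\mathbb E\|f-\hat f\|^2\gtrsim(QN)^{-\frac4{d+4}}.
$$
*In particular, attaining the risk of Theorem 9 requires $Q\gtrsim N^{\frac{d(d-1)}{8d+12}}$, up to logarithmic factors.*

The proof, in Appendix F, uses the orthogonality argument of [22], which was applied to neural networks in [23]. With $Q=N^c$, the lower bound is $N^{-4(c+1)/(d+4)}$. For each fixed $c$, these algorithms thus suffer a curse of dimensionality like that of the linear methods in [1].

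## VII. Conclusion

We showed that a shallow ReLU network with near-minimax risk over $\mathscr R\mathrm{BV}^2(\mathbb B)$, optimal width exponent, and bounded weight decay penalty can be computed in linear time in every fixed dimension. The only additional freedom we use is a nonadaptive choice of sampling locations.

Several questions remain. We have not optimized the dependence of the constants and logarithmic factors on $d$. Theorem 12 concerns statistical query algorithms and does not exclude all fast methods for i.i.d. designs. Finally, our algorithm is not gradient descent on the network weights, and we do not know whether some design makes that method comparably fast.

## Appendix A: Proof of Lemma 2

For $\varphi\in C^2[-1,1]$ and $|r|\le1$, Taylor's formula reads
$$
\varphi(r)=\varphi(-1)\big(\rho(r+2)-\rho(r+1)\big)+\varphi'(-1)\rho(r+1)+\int_{-1}^1\varphi''(b)\rho(r-b)\,db. \tag{11}
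$$
For $v\in\mathbb R^d\setminus\{0\}$ and $b_0\in\mathbb R$, apply it to $\varphi(r)=\psi_j(|v|r-b_0)$ with $r=v^\top x/|v|$.

We have $|\psi_j|,|\psi_j'|\lesssim1$. The second derivative of $\rho^\circ$ consists of three point masses per period. Hence $\psi_j''$ is a combination, with bounded coefficients, of at most twelve translated Fejér kernels. The total absolute weight in (11) is therefore $O((1+|v|)^2)$.

On each period, $F_n$ is dominated by a constant multiple of a Cauchy density of scale $1/n$. We can thus sample the integral in (11) by choosing a kernel, a period, and a Cauchy variable, and placing the bounded ratio of densities in the factor $s$. This shows that
$$
\psi_j[(v,b_0)]\text{ has mass }O\big((1+|v|)^2\big). \tag{12}
$$
The same holds for $v=0$, where the function is constant. The first claim follows.

For the second claim, let $\Delta=|z'-z|\in(0,5]$ and $\nu=(z'-z)/\Delta$. Fix $x\in\mathbb B$. The function $\Phi(r)=\psi_j[z+r\nu](x)$ is a finite sum of exponentials with frequencies of modulus at most $\Omega=2^{j+2}$. Since $\chi_4=1$ on $[-1,1]$, we have $\Phi(r)=\int\kappa_4(u)\Phi(r-u/\Omega)\,du$. Differentiating and integrating by parts gives $\Phi'(r)=\Omega\int\kappa_4'(u)\Phi(r-u/\Omega)\,du$. Therefore
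$$
\psi_j[z']-\psi_j[z]=\Omega\int_0^\Delta\!\!\int_{\mathbb R}\kappa_4'(u)\,\psi_j\big[z+(r-u/\Omega)\nu\big]\,du\,dr .
$$
By (12), the ridge function in the integrand has mass $O((1+|u|)^2)$. Moreover, $|\kappa_4'(u)|(1+|u|)^2\lesssim(1+u^2)^{-1}$. Drawing $r$ uniformly and $u$ from the Cauchy distribution gives mass $O(\Omega\Delta)$. ∎

## Appendix B: Proof of Lemma 5

Put $\tau=\sqrt{\gamma(\|h\|^2+\sigma^2)/P}+1/N$ and $l_0=\lceil\log_2(2N+1)\rceil$. Let $\mathcal S$ consist of the zero vector and the coordinate vectors multiplied by $2\pi2^{-l}$, for $1\le l\le l_0$. Call $\xi$ *heavy* if $\|\xi\|_\infty\le N$ and $|\hat h(\xi)|\ge40|\mathcal S|\tau$. By (3), there are at most $P$ heavy frequencies.

*Locating the heavy frequencies.* Draw $x$ and $v$. For every $s\in\mathcal S$, observe $h$ on the progression $x+s+nv$, obtaining values $Y_{s,n}$. By fast Fourier transforms, compute
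$$
A_s(\theta)=\frac1P\sum_{n=0}^{P-1}Y_{s,n}e^{-\mathrm in\theta}
$$
at $8P$ equally spaced angles $\theta$.

Fix a heavy $\xi$. Write $\xi^\top v=\theta+\omega$ modulo $2\pi$, with $\theta$ on the grid and $|\omega|\le\pi/(8P)$. For each $s$, the variables
$$
Z_{s,n}=Y_{s,n}\,e_{-\xi}(x+s+nv)-\hat h(\xi)
$$
are centered and uncorrelated in $n$, with variance at most $P\tau^2$. We have
$$
A_s(\theta)=e_\xi(x+s)\Big(\hat h(\xi)\,\frac1P\sum_ne^{\mathrm in\omega}+E_s\Big),\qquad E_s=\frac1P\sum_ne^{\mathrm in\omega}Z_{s,n}.
$$
The first term in parentheses does not depend on $s$ and has modulus at least $|\hat h(\xi)|/2$.

Although $\omega$ depends on $v$, summation by parts gives the pointwise bound
$$
P|E_s|\le\Big|\sum_{n<P}Z_{s,n}\Big|+\frac1P\sum_{r<P}\Big|\sum_{n<r}Z_{s,n}\Big|.
$$
Each partial sum has expected modulus at most $P\tau$, so $\mathbb E|E_s|\le2\tau$. By Markov's inequality, with probability at least $1/2$ we have $|E_s|\le4|\mathcal S|\tau$ for all $s$.

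On this event each $E_s$ is at most one fifth of the main term in modulus. The argument of $A_s(\theta)/A_0(\theta)$ is then within $\pi/4$ of $\xi^\top s$. Given $\xi_i$ modulo $2^{l-1}$, the two possible values of the angle $2\pi2^{-l}\xi_i$ differ by $\pi$. The ratios therefore determine $\xi$ one binary digit at a time.

Perform this decoding at every grid angle, and repeat the experiment $O(\log N)$ times. This produces a list of $\tilde O(P)$ frequencies. It contains all the heavy ones with probability $1-O(N^{-2})$.

*Estimating the coefficients.* On $O(\log N)$ further independent progressions, compute $\ell(e_{-\xi})$ for every listed $\xi$ using Proposition 1. Let $u_\xi$ be the median of these values, taken separately in the real and imaginary parts. By (7) and Chebyshev's inequality, each value is within $2\tau$ of $\hat h(\xi)$ with probability at least $3/4$. Thus all the medians are accurate to $O(\tau)$ with probability $1-O(N^{-2})$. Set $u_\xi=0$ for unlisted frequencies. ∎

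## Appendix C: Proof of Lemma 8

Put $h=f-g$, so that $|h|\lesssim1$. All progressions in this proof have length $N$. Proposition 1 evaluates $g$ on each of them in $\tilde O(N)$ operations, so observations of $f$ give observations of $h$.

For one progression, Proposition 1 and Lemma 4 compute $\ell(\psi_I)$ for all cells with $2^j\le H$ in $\tilde O(N+H^{d+1})=\tilde O(N)$ operations. We treat three ranges of levels.

*Fine levels, $2^j>H$.* Apply Lemma 5 with $P=N$, followed by Lemma 6. By (4), the error for $h$ is
$$
\tilde O\big(H^{-1}N^{-1/2}+\delta\|h\|\big)=\tilde O(\delta^2+\delta\|h\|).
$$

*Middle levels, $T<2^j\le H$.* By (4), (6), and (7), $\operatorname{Var}\ell(\psi_I)\lesssim T^{-3}/N=\delta^4$. Medians over $O(\log N)$ independent progressions therefore estimate all these correlations within $O(\delta^2)$, with probability $1-O(N^{-2})$.

Lemma 6 with $u=\hat h$ shows that all but $n=\tilde O(\delta^{-2})$ cells of a level satisfy $|\langle h,\psi_I\rangle|=\tilde O(\delta\|h\|)$, up to negligible error. Keep the $n$ largest medians on each level. By (8), the error for $h$ is again $\tilde O(\delta^2+\delta\|h\|)$.

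On the fine and middle levels we clip the entries as in Lemma 7, so these bounds also hold in expectation.

*Coarse levels, $2^j\le T$.* Use a single progression and set $G(I)=\ell(\psi_I)$. Write $\ell=\ell_h+\ell_\varepsilon$, separating signal from noise. There are $\tilde O(T^d)$ coarse cells, so (7) with $\sigma=0$ gives
$$
\mathbb E\max_{I\text{ coarse}}|\ell_h(\psi_I)-\langle h,\psi_I\rangle|\le\big(\tilde O(T^d)\,\|h\|^2/N\big)^{1/2}=\tilde O(\delta\|h\|).
$$

The complete table has $\tilde O(T^d+\delta^{-2})$ entries. When $d=2$, there are only $\tilde O(R^2)$ cells in total. By (4) and (5), the table has $\tilde O(\delta N)$ entries in either case.

It remains to find $\zeta$ with $\mathbb E\|\zeta\|^2\lesssim\delta^2$ and
$$
\mathbb E\max_{I\text{ coarse}}|\ell_\varepsilon(\psi_I)-\langle\zeta,\psi_I\rangle|+\mathbb E\max_{I\text{ not coarse}}|\langle\zeta,\psi_I\rangle|=\tilde O(\delta^2). \tag{13}
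$$

Partition $\mathbb B$ into the Voronoi regions $U$ of a maximal $T^{-1}$-separated subset. There are $O(T^d)$ regions. Each has diameter at most $2/T$ and contains a ball of radius $1/(4T)$. Let $\Pi$ be the orthogonal projection onto the functions that are affine on each region, and put
$$
\|u\|_*^2=\sum_U\mathbb P_X(U)\sup_U|u|^2 .
$$
On each region, the supremum of an affine function is at most a constant times its root mean square. Hence $\|\Pi u\|_*\lesssim\|u\|$, and $\Pi$ is bounded in the uniform norm on each region.

The function $\rho[z]-\Pi\rho[z]$ vanishes on regions that miss the hyperplane $w^\top x=b$. It is $O(1/T)$ on the other regions, whose total measure is $O(1/T)$. Therefore $\|\rho[z]-\Pi\rho[z]\|_*\lesssim T^{-3/2}$. By Lemma 2 and (6),
$$
\|\psi_I-\Pi\psi_I\|_*\lesssim T^{-3/2}\quad\text{for all }I,\qquad\|\Pi\psi_I\|_*\lesssim T^{-3/2}\quad\text{for }I\text{ not coarse}. \tag{14}
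$$

Let $(\varphi_i)$ be an orthonormal basis of the range of $\Pi$, and define $\zeta=\sum_i\ell_\varepsilon(\varphi_i)\varphi_i$. Then $\langle\zeta,u\rangle=\ell_\varepsilon(\Pi u)$, and (7) gives $\mathbb E\|\zeta\|^2\lesssim T^d/N=\delta^2$.

Let $n_U$ count the points of the progression in $U$, and put $\Lambda=\max_Un_U/(N\mathbb P_X(U))$. Pairwise independence gives $\sum_U\operatorname{Var}n_U\le N$. Consequently,
$$
\mathbb E\Lambda\lesssim1+T^dN^{-1/2}\lesssim1 .
$$
Given the design, $\ell_\varepsilon(u)$ is a centered Gaussian variable with variance $O(\Lambda\|u\|_*^2/N)$. The variables in (13) are $\ell_\varepsilon(\psi_I-\Pi\psi_I)$ and $\ell_\varepsilon(\Pi\psi_I)$. By (14), their conditional variances are $O(\Lambda\delta^4)$. There are polynomially many cells, so the Gaussian maximal inequality proves (13). ∎

## Appendix D: Proof of Theorem 9

We take $C=1$ and first allow $\tilde O(N)$ observations and operations. Put $e=\inf_{g\in\mathscr G_1}\|f-g\|$. By Lemma 3, there is a probability vector $p^*$ such that $f^*=a(p^*)$ satisfies
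$$
\|f-f^*\|\le e+O(\delta). \tag{15}
$$

All iterates are bounded by $\beta$. By Lemma 4, each $\hat a(p)$ has $\sum_jr_j\,\tilde O(2^j)=\tilde O(\delta^{-1})$ Fourier terms, with frequencies of size $O(R)$. There are $\tilde O(\delta^{-1})$ steps in total. Hence $g_0$ and $\tilde g_k-g_0$ are always explicit, as Lemmas 7 and 8 require.

### A. Progress in One Stage

Condition on the earlier stages. Let $\zeta$ be the function from Lemma 8, and define
$$
f'=f+\zeta,\qquad F(u)=\tfrac12\|u-f'\|^2,\qquad D_k=\mathrm{KL}(p^*\,\|\,p_k).
$$
For the analysis, run the stage for all $k_0=\lceil16/\delta\rceil$ steps. Define the gradient error
$$
E_k=\max_{s,L}\big|\Gamma_k(s,L)-\langle\tilde g_k-f',a_{s,L}\rangle\big|.
$$

Let $\Psi_k(u)=F(\tilde g_k)+\langle\tilde g_k-f',u-\tilde g_k\rangle$. This affine function equals $F(u)-\frac12\|u-\tilde g_k\|^2$. From (10),
$$
\begin{aligned}
F(g_{k+1})&=(1-\delta)\Psi_k(g_k)+\delta\,\Psi_k(\hat a(p_{k+1}))+\tfrac12\|g_{k+1}-\tilde g_k\|^2\\
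&\le(1-\delta)F(g_k)+\delta F(f^*)-\tfrac\delta2\|\tilde g_k-f^*\|^2\\
&\qquad+\delta\langle\tilde g_k-f',\hat a(p_{k+1})-f^*\rangle+\tfrac{\delta^2}2\|\hat a(p_{k+1})-\hat a(p_k)\|^2 .
\end{aligned} \tag{16}
$$
We bound the last two terms in expectation.

The sample $\hat a(p_{k+1})$ is conditionally unbiased. The first of these terms therefore has expectation at most
$$
\delta\,\mathbb E\big[\Gamma_k^\top(p_{k+1}-p^*)+2E_k\big].
$$
The definition of $p_{k+1}$ gives the identity
$$
\Gamma_k^\top(p_{k+1}-p^*)=2\beta^2\delta\,\big(D_k-D_{k+1}-\mathrm{KL}(p_{k+1}\,\|\,p_k)\big).
$$
By (9) and Pinsker's inequality, the last term of (16) has expectation at most
$$
\beta^2\delta^2\,\mathbb E\|p_{k+1}-p_k\|_1^2+O(\delta^3)\le2\beta^2\delta^2\,\mathbb E\,\mathrm{KL}(p_{k+1}\,\|\,p_k)+O(\delta^3).
$$
The two terms containing $\mathrm{KL}(p_{k+1}\,\|\,p_k)$ cancel.

Each atom involves $J+1$ cells. Lemmas 7 and 8 thus give, for some deterministic $\lambda=\tilde O(1)$,
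$$
\mathbb E E_k\le\lambda\delta\big(\mathbb E\|\tilde g_k-g_0\|+\|f-g_0\|+\delta\big).
$$
Use $\|\tilde g_k-g_0\|\le\|\tilde g_k-f^*\|+\|f^*-f\|+\|f-g_0\|$ and Young's inequality to obtain
$$
2\,\mathbb E E_k\le\tfrac12\mathbb E\|\tilde g_k-f^*\|^2+\|f-f^*\|^2+\tfrac1{16}\|f-g_0\|^2+\tilde O(\delta^2).
$$
The first term on the right is cancelled by the negative term in (16). We conclude that
$$
\mathbb EF(g_{k+1})\le(1-\delta)\,\mathbb EF(g_k)+\delta A+2\beta^2\delta^2\,\mathbb E(D_k-D_{k+1}),
$$
where
$$
A=\mathbb EF(f^*)+\|f-f^*\|^2+\tfrac1{16}\|f-g_0\|^2+\tilde O(\delta^2).
$$

Sum over $0\le k<k_0$ and divide by $k_0\delta\ge16$. Since $D_0\lesssim\log N$,
$$
\frac1{k_0}\sum_{k=1}^{k_0}\mathbb EF(g_k)\le\tfrac1{16}\mathbb EF(g_0)+A+\tilde O(\delta^2).
$$
The stage length is uniform and independent, so the left side equals $\mathbb EF(g_{\mathrm{out}})$, where $g_{\mathrm{out}}$ is the output of the stage. For every $u$,
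$$
F(u)\le\|u-f\|^2+\|\zeta\|^2,\qquad\|u-f\|^2\le4F(u)+2\|\zeta\|^2 .
$$
It follows that
$$
\mathbb E\|f-g_{\mathrm{out}}\|^2\le\tfrac12\|f-g_0\|^2+8\|f-f^*\|^2+\tilde O(\delta^2).
$$
After $\lceil\log_2N\rceil$ stages, the final iterate $\bar g$ therefore satisfies, by (15),
$$
\mathbb E\|f-\bar g\|^2\le\frac{M^2}N+16\|f-f^*\|^2+\tilde O(\delta^2)\le17e^2+\tilde O(\delta^2). \tag{17}
$$

### B. Conversion to a Network

Condition on the stage lengths and number all steps consecutively by $i=1,\dots,n$. Let $p^{(i)}$ be the probability vector produced at step $i$. Then
$$
\bar g=\sum_i\omega_i\,\hat a(p^{(i)}),\qquad\omega_i=\delta(1-\delta)^{n-i},\qquad\sum_i\omega_i\le1,\qquad\sum_i\omega_i^2\le\delta .
$$

During step $i$, draw $\lceil1/\delta\rceil$ additional signed leaves from $p^{(i)}$. For each, draw a neuron $\frac{11}9s\rho[z]$ from the representation in the second part of Lemma 3. Let $h_i$ be the average of these neurons. Its conditional mean is $a(p^{(i)})+t_i$, where $\|t_i\|\lesssim\delta$ by (6). Its conditional variance is $O(\delta)$.

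Put $f_1=\sum_i\omega_ih_i$. The functions $h_i-t_i-\hat a(p^{(i)})$ are martingale differences with second moments $O(\delta)$. Therefore
$$
\mathbb E\|f_1-\bar g\|^2\lesssim\delta^2+\delta\sum_i\omega_i^2\lesssim\delta^2. \tag{18}
$$
The network $f_1=\sum_lv_l\rho[z_l]$ has $\tilde O(\delta^{-2})$ neurons, with $z_l\in\mathcal Z$ and $\sum_l|v_l|\le11/9$.

We now reduce the width, following [4]. Let $\tilde\rho[z]$ be the multilinear interpolant of $z\mapsto\rho[z]$ on the grid $T^{-1}\mathbb Z^{d+1}$. For $z\in\mathcal Z$ it is a convex combination of grid neurons, and only $O(T^d)$ grid neurons occur in total.

If $|w^\top x-b|$ exceeds a constant multiple of $1/T$, then $\rho[\cdot](x)$ is affine on the grid cube containing $z$, and the interpolation is exact. Elsewhere its error is $O(1/T)$. Hence $\|\rho[z]-\tilde\rho[z]\|\lesssim T^{-3/2}$. Write
$$
f_1=\sum_lv_l\,\tilde\rho[z_l]+\sum_lv_l\big(\rho[z_l]-\tilde\rho[z_l]\big).
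$$
Replace the second sum by its unbiased average over $\lceil T^d\rceil$ indices, drawn independently with probabilities proportional to $|v_l|$. Merge equal neurons and call the result $\hat f$. Then
$$
\mathbb E\|\hat f-f_1\|^2\lesssim T^{-3}T^{-d}=\delta^2. \tag{19}
$$
The network $\hat f$ has $O(T^d)$ neurons. Its path norm is at most $3\cdot\frac{11}9\,(1+O(1/T))\le4$, and rescaling the neurons gives the bound on the weight decay penalty. Combining (17)–(19) gives $\mathbb E\|f-\hat f\|^2\le20e^2+\tilde O(\delta^2)$.

### C. Operation Count

Within a stage, let $S_k=\sum_{i<k}(G_i-G^{\mathrm{obs}})$. Then
$$
p_k(s,L)\propto\prod_{I\supseteq L}W_s(I),\qquad W_s(I)=\exp\Big(-\frac{5s\,S_k(I)}{9\beta^2\delta}\Big).
$$
Define $Z_s(L)=W_s(L)$ on leaves. On the other cells, define $Z_s(I)=W_s(I)\sum_{I'}Z_s(I')$, where the sum is over the children of $I$.

If no table entry has been assigned to $I$ or to any of its descendants, then $Z_s(I)$ is the number of leaves below $I$ and need not be stored. We keep the other values in a balanced search tree. Changing one entry of $S_k$ affects only that cell and its ancestors, and costs $\tilde O(1)$ operations. To sample from $p_k$, choose a sign and one of the $\tilde O(1)$ cells of level zero, and then descend, always with probabilities proportional to $Z_s$. This also costs $\tilde O(1)$ operations.

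Each step computes one table by Lemma 7, makes $\tilde O(\delta N)$ updates to $S_k$, draws $\tilde O(\delta^{-1})$ leaves, and updates Fourier expansions with $\tilde O(\delta N)$ terms. It therefore costs $\tilde O(\delta N)$ operations, and all the steps together cost $\tilde O(N)$. The applications of Lemma 8 and the width reduction also cost $\tilde O(N)$. Observations of $f$ are used only in Lemma 8, whose designs can all be drawn in advance.

Thus the procedure uses $O(N(\log N)^c)$ observations and operations, for some $c=c(d)$. Run it with $N$ replaced by $\lfloor N/(\log N)^{c+1}\rfloor$. For large $N$, it then uses at most $N$ observations and $O(N)$ operations, and its risk bound changes only by a logarithmic factor. For the finitely many remaining values of $N$, return zero. ∎

## Appendix E: Proof of Proposition 10

Mao, Siegel, and Xu [24] proved that the unit ball of the $L^2$-Sobolev space of order $(d+3)/2$ on $\mathbb B$ lies in $\mathscr G_{C_d}$, for a constant $C_d$.

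Choose $n\asymp T^d$ disjoint balls of radius $1/T$ in $\mathbb B$, with centers $u_i$. Fix a nonzero smooth function $\varphi$ supported in the unit ball, and define
$$
f_\omega(x)=c\,\delta\sum_{i=1}^n\omega_i\,\varphi(T(x-u_i)),\qquad\omega\in\{\pm1\}^n .
$$
Scaling and interpolation between integer orders bound the Sobolev norm of $f_\omega$ by $O(c\,\delta T^{(d+3)/2})=O(c)$. Hence $f_\omega\in\mathscr G_C$ when $c$ is small.

Let $\mathbb P_\omega$ be the law of the experiment, and let $\omega^i$ be $\omega$ with its $i$th sign changed. Each design point lies in at most one ball. By the chain rule for relative entropy, even for adaptive designs,
$$
\frac1n\sum_i\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^i})\lesssim\frac{c^2N\delta^2}n\lesssim c^2 .
$$
For small $c$, the inequalities of Pinsker and Jensen show that the average total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^i}$ is at most $1/2$. Assouad's lemma then gives risk at least a constant times $n\,\delta^2T^{-d}\asymp\delta^2$. ∎

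## Appendix F: Proof of Theorem 12

Let $S=\lceil c_1(QN)^{1/(d+4)}\rceil$, where $c_1$ is a large constant. Let $\Xi$ be the set of vectors in $\{1,\dots,S\}^d$ whose coordinates have greatest common divisor one. Then $|\Xi|\gtrsim S^d$, and any two distinct elements are linearly independent. Put
$$
f_\xi(x)=A\cos(\xi^\top x),\qquad A=c_2S^{-2}.
$$
By (11), $f_\xi\in\mathscr G_C$ when $c_2$ is small.

Let $\mathbb P_\xi$ be the law of $(X,f_\xi(X)+\varepsilon)$ with $X$ uniform on the torus. The product $\mathbb P_0$ of its marginals does not depend on $\xi$. Put $L_\xi=d\mathbb P_\xi/d\mathbb P_0-1$.

For fixed $y$, the function $L_\xi(x,y)$ depends only on $\xi^\top x$ modulo $2\pi$ and has mean zero. For $\xi\ne\xi'$, the angles $\xi^\top X$ and $\xi'^\top X$ are independent. The functions $L_\xi$ are therefore orthogonal in $L^2(\mathbb P_0)$. Convexity of the $\chi^2$-divergence gives
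$$
\|L_\xi\|^2_{L^2(\mathbb P_0)}\le e^{4A^2/\sigma^2}-1\lesssim A^2 .
$$

The correct answer to a query $\phi$ is $\int\gamma\mathbf 1_{\mathbb B}\,\phi\,d\mathbb P_\xi$. It differs from the *null answer* $\int\gamma\mathbf 1_{\mathbb B}\,\phi\,d\mathbb P_0$ by the inner product of $\gamma\mathbf 1_{\mathbb B}\,\phi$ with $L_\xi$ in $L^2(\mathbb P_0)$. By Bessel's inequality, this difference exceeds $N^{-1/2}$ in modulus for only $O(NA^2)$ values of $\xi$. Let the oracle give the null answer whenever it is valid, and the exact answer otherwise.

Fix the random seed of the algorithm, and let $f_0$ be its output when every answer is null. The output under $f_\xi$ equals $f_0$ for all but $O(QNS^{-4})$ values of $\xi$. For large $c_1$, this is at most $|\Xi|/4$ values.

The Fourier transform of $\mathbb P_X$ tends to zero at infinity. Hence $\|f_\xi-f_{\xi'}\|^2\ge A^2/2$ once $|\xi|$, $|\xi'|$, and $|\xi-\xi'|$ exceed a constant. Only $O(1)$ of the functions $f_\xi$ can therefore lie within $A/3$ of $f_0$.

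Thus the squared error is at least $A^2/9$ for at least half of the $\xi\in\Xi$. Averaging over the seed and over $\xi$ gives a $\xi$ whose risk is at least $A^2/18\gtrsim(QN)^{-4/(d+4)}$. The last assertion of the theorem follows from
$$
\frac{(d+3)(d+4)}{4(2d+3)}-1=\frac{d(d-1)}{8d+12}. \qquad∎
$$
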